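\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\scsection}[1]{\begin{center}{\bf\large #1}\end{center}}
\newcommand{\scsubsection}[1]{\begin{center}{\it #1}\end{center}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\wh{\widehat}\def\wt{\widetilde}
\def\mY{\mathbb Y}\def\mE{\mathcal E}\def\mS{\mathcal S}\def\mI{\mathcal I}
\def\mB{\mathcal B}\def\mC{\mathcal C}\def\mU{\mathcal U}\def\mF{\mathcal F}
\def\mN{\mathcal N}\def\mR{\mathcal R}\def\mA{\mathcal A}\def\mL{\mathcal L}
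\def\eps{\varepsilon}\def\SE{\widehat{\rm SE}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large Efficient Subnetwork Estimation for Spatial Autoregressive Models with an Arbitrary Unsampled Network}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A spatial autoregressive (SAR) model on a large network often has to be fitted from a subnetwork of $n$ nodes. The subnetwork quasi-maximum likelihood estimator (QMLE) is known to be asymptotically normal if the whole network is regular and the links cut by sampling have total squared weight $o(\sqrt n)$. We construct an estimator from the same data that needs neither assumption. It is $\sqrt n$-consistent and asymptotically normal under one condition on the observed links, whatever the unsampled network is. The condition holds for every snowball sample of at least three waves with bounded degrees. There a fixed fraction of the links may be cut, and the QMLE may be inconsistent. We also derive an information bound that treats the unsampled network as a nuisance. The estimator attains it when little feedback passes through unsampled nodes. For positive autocorrelation and nearly equal normal error variances, we find the exact local minimax risk over all unsampled networks, and hence a necessary and sufficient condition for $\sqrt n$-consistent estimation. The existing limit theorem for the QMLE is extended as well.
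\end{abstract}

\noindent{\bf KEY WORDS:} Efficiency Bound; Network Sampling; Quadratic Moments; Snowball Sampling; Spatial Autoregressive Model

\csection{INTRODUCTION}

The responses of linked members of a social network tend to be dependent. The spatial autoregressive (SAR) model summarizes this dependence by one parameter $\rho$. When the whole network is observed, $\rho$ is usually estimated by the quasi-maximum likelihood estimator (QMLE) or by the generalized method of moments (Lee, 2004, 2007; Lin and Lee, 2010).

For a very large network, a researcher typically has only a subnetwork of $n$ nodes. Ignoring the other nodes can cause serious bias (Chen et al., 2013). Li et al.\ (2023) gave conditions under which it does not. They proved that the subnetwork QMLE is asymptotically normal if the whole network is strongly connected, balanced and of bounded in-degree, and if the links between the sample and the rest satisfy a spectral bound and have total squared weight $o(\sqrt n)$.

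These conditions involve links that are not observed, and the last one is severe. In a bounded-degree expander, every set of at most half of the nodes cuts a number of links proportional to its size, so no sampling method can meet it. Li et al.\ (2023) report that it fails on both of their real networks, and they ask for conditions that are closer to necessary.

Several other methods use sampled data. Kelejian and Prucha (2010) keep only the units whose neighbors are all observed. We adopt this idea, but their estimator needs covariates as instruments. Zhou et al.\ (2017) expand the likelihood around $\rho=0$. The closest competitor is the least squares estimator of Huang et al.\ (2019), which Ren et al.\ (2022) extended to distributed computing. It is $\sqrt n$-consistent under conditions on the whole network. For each node it needs all the followers of that node, and all the followees of those followers. A snowball sample supplies these in an undirected network, but not in a directed one. Yauck (2022) studies the loss of identification caused by unobserved links, in a regression with exogenous peer effects. We know of no efficiency theory for the SAR model in which the unsampled network is unknown.

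This work makes three contributions. First, we extend the theorem of Li et al.\ (2023) for the QMLE, and give a version whose conditions are all observable (Theorem 1). The threshold $\sqrt n$ turns out to be sharp for that estimator. Second, we remove the threshold by a new estimator, for which nothing is assumed about the unsampled network (Theorems 2 and 3). The main obstacle is identification, since the slope of a moment equation depends on unobserved paths that leave the sample and return. Third, we prove lower bounds for all estimators and show when ours attain them (Theorem 4). As a consequence, three snowball waves suffice for $\sqrt n$-consistent estimation under bounded degrees, and two do not. For positive $\rho$, two suffice and one does not.

Section 2 defines the estimators and states the theory. Section 3 works out the examples that show sharpness, and Section 4 discusses the limits of the results. The proofs are in the appendices.

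\csection{THE METHODOLOGY}

\csubsection{The Model and the Subnetwork QMLE}

In a network of $N$ nodes, put $a_{ij}=1$ if $i$ follows $j$ and $a_{ij}=0$ otherwise, with $a_{ii}=0$. Let $d_i=\sum_ja_{ij}\ge1$, $w_{ij}=a_{ij}/d_i$ and $W=(w_{ij})$. The SAR model is
\[
\mY=\rho W\mY+\mE,\qquad \mE=(\eps_1,\dots,\eps_N)^\top .
\]
The variables $\eps_i/\sigma$ are independent with one fixed law, which has mean 0, variance 1 and fourth moment $\kappa<\infty$. The parameter space is $\mR=[-\bar\rho,\bar\rho]$ for a fixed $\bar\rho\in(0,1)$.

The sample is $\mS=\{1,\dots,n\}$. If it is drawn at random, independently of $\mE$, we condition on it. Block subscripts 1 and 2 refer to $\mS$ and its complement. As in Li et al.\ (2023), the data are $\mY_1$, the matrix $V=W_{11}$, and $d_i$ for $i\in\mS$. We let $N$, $W$, $\sigma$ and $\rho$ vary with $n$, provided that $\rho$ converges to an interior point of $\mR$. The subnetwork QMLE $\wh\rho_\mS$ maximizes
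\[
\mL_\mS(r)=-\frac n2\ln\big\{n^{-1}\|(I-rV)\mY_1\|^2\big\}+\ln\det(I-rV),\qquad r\in\mR .
\]

We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms. Further, $\|X\|_\infty$ is the largest absolute row sum, $|X|_1=\sum_{ij}|X_{ij}|$, and $\langle X,X'\rangle=\tr(X^\top X')$. For an $m\times m$ matrix $X$, define
\[
\Pi(X)=\frac{X+X^\top}2-\frac{\tr X}{m}I,\qquad v(X)=2\|X\|_F^2+(\kappa-3)\sum_iX_{ii}^2 .
\]
Put $M(r)=V(I-rV)^{-1}$, $M=M(\rho)$, $P_\mS=\Pi(M)$ and $G=W(I-\rho W)^{-1}$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

Our conditions use three observable features of the sample.
\begin{itemize}
\item Let $\mN_i$ be the set of sampled followees of $i$, and let $q_i=1-|\mN_i|/d_i$. The \emph{complete} nodes form $\mC=\{i\in\mS:q_i=0\}$, and the \emph{boundary} is $\mB=\mS\setminus\mC$.
\item The \emph{influence} of node $j$ is its Katz centrality $\psi_j=\sum_i\{(I-\bar\rho V)^{-1}\}_{ij}\ge1$. We write $\psi(\mU)=\sum_{j\in\mU}\psi_j$. Note that $\psi(\mS)\le n/(1-\bar\rho)$.
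\item If $i\in\mS$ follows $j\in\mS$, the \emph{patch} of the link $(i,j)$ is $T_{ij}=\{i\}\cup\mN_i\cup\mN_j$. Let $\nu(\mU)$ be the largest total weight $\sum w_{ij}$ of a family of links whose patches are disjoint subsets of $\mU$.
\end{itemize}

\csubsection{The Interior Estimator}

Define the \emph{interior} $\mI=\{i\in\mC:\psi_i\le\sqrt n\}$, so that $|\mC\setminus\mI|=O(\sqrt n)$. Put
\[
Z=(V\mY_1)_\mI=(W\mY)_\mI,\qquad \eta(r)=\mY_\mI-rZ .
\]
Then $\eta(\rho)=\mE_\mI$ exactly. Hence $\eta(\rho)^\top X\eta(\rho)$ has mean zero whenever $\tr X=0$. The moments of Lee (2007) and Lin and Lee (2010) suggest the matrix $P(r)=\Pi\{M(r)_{\mI\mI}\}$, and the matrix $P^\circ(r)$ obtained by setting its diagonal to zero. However, the slopes of these moments depend on the unknown $G_{\mI\mI}$. We therefore add a moment whose slope can be controlled for every unsampled network.

Scan the links with $T_{ij}\subset\mI$ in decreasing order of $w_{ij}/|T_{ij}|$. Keep a link if its patch is disjoint from those already kept, and call the resulting family $\mF$. Let $\alpha_i(x)^\top$ be row $i$ of $I-xV$. Writing $\alpha_i$ for $\alpha_i(x)$, define
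\[
H(x)=\sum_{(i,j)\in\mF}\Big\{\tfrac12\|\alpha_i\|^2\big(\alpha_i\alpha_j^\top+\alpha_j\alpha_i^\top\big)-(\alpha_i^\top\alpha_j)\,\alpha_i\alpha_i^\top\Big\}.
\]
Both $\alpha_i$ and $\alpha_j$ are supported on $T_{ij}$, so we regard them and $H(x)$ as indexed by $\mI$. The trace of $H(x)$ is zero. Since $I-\rho W$ and $I-rW$ commute, the form $\eta(r)^\top H(\rho)\eta(r)$ does not depend on the unsampled network, even when $r\ne\rho$. The estimator is computed in three steps.

{\sc Step 1 (Pilot).} Let $\check\rho$ minimize $\max_{x\in\mR}|\eta(r)^\top H(x)\eta(r)|$ over $r\in\mR$. Let $\wt\rho_+$ be the root of the quadratic $r\mapsto\eta(r)^\top P^\circ(\bar\rho)\eta(r)$ at which the derivative is negative, or 0 if $\mR$ contains no such root. Root estimators of this type appear in Jin and Lee (2012). Set $\wt\rho=\check\rho$ if $\check\rho\le0$, and $\wt\rho=\wt\rho_+$ otherwise. Put $\wt\eta=\eta(\wt\rho)$ and $\wt\sigma^2=\|\wt\eta\|^2/|\mI|$.

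{\sc Step 2 (Weights).} Let $Q_1(r)=P(r)$, $Q_2(r)=H\{\min(r,0)\}$ and $\lambda=n^{-1/5}$. For $k,l\in\{1,2\}$, compute
\[
\wh\Gamma_{kl}=\frac{\langle Q_k(\wt\rho),Q_l(\wt\rho)\rangle}{n},\qquad
\wh\gamma_k=\frac{\wt\eta^\top Q_k(\wt\rho)Z}{n\wt\sigma^2},\qquad
\wh\theta=(\wh\Gamma+\lambda I)^{-1}\wh\gamma,
\]
and set $\wh Q=\wh\theta_1Q_1(\wt\rho)+\wh\theta_2Q_2(\wt\rho)$.

{\sc Step 3 (Newton step).} The \emph{interior estimator} and its standard error are
\begin{equation}\label{eq:est}
\wh\rho_\mI=\wt\rho+\frac{\wt\eta^\top\wh Q\wt\eta}{2\wt\eta^\top\wh QZ},\qquad
\SE=\frac{\wt\sigma^2\,\wh v(\wh Q)^{1/2}}{2\wt\eta^\top\wh QZ}.
\end{equation}
Here $\wh v$ is $v$ with $\kappa$ replaced by $\wh\kappa=\sum_i\wt\eta_i^4/(|\mI|\wt\sigma^4)$.

If $\rho$ is known to be nonnegative, one can simply use \eqref{eq:est} with $\wt\rho=\wt\rho_+$ and $\wh Q=P^\circ(\wt\rho_+)$. We denote that estimator by $\wh\rho_+$.

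\csubsection{The Asymptotic Theory}

For comparison we recall the conditions of Li et al.\ (2023). Their (C1) asks that $W$ be irreducible and aperiodic with a well spread stationary law. Their (C2) bounds every in-degree. Their (C3.1) and (C3.2) are
\[
|\rho|\,\|W_{12}\|\,\|W_{21}\|<c_{\min},\qquad \Delta_n:=\|W_{12}\|_F^2+\|W_{21}\|_F^2=o(\sqrt n),
\]
where $c_{\min}=\min_{k=1,2}\|(I-\rho W_{kk})^{-1}\|^{-2}$. Their proof uses that $c_{\min}$ is bounded away from zero, and we count this as part of (C3.1). Our conditions are the following.
\begin{itemize}
\item[(A1)] {\sc (Sampled Links)} $\nu(\mS)\ge cn$.
\item[(A2)] {\sc (Influence)} $\max_j\psi_j=o(n)$ and $\sum_j\psi_jq_j=o(n)$.
\item[(A3)] {\sc (Complete Links)} $\nu(\mC)\ge cn$.
\end{itemize}
All three depend on $V$ alone. Condition (A1) asks for enough well separated links, and (A3) asks the same among the complete nodes. Condition (A2) says that neither a single node nor the unsampled network holds a fixed share of the total influence. It allows unbounded in-degrees; see Lee et al.\ (2023) for such designs in fully observed networks. We begin with the QMLE.

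\begin{theorem}\label{t1}
Assume (A1). Assume also either (i) condition (A2), and put $\delta_n=\sum_{i\in\mS}q_i$; or (ii) conditions (C2), (C3.1) and $\Delta_n=o(n)$, and put $\delta_n=\Delta_n$. Then $\|P_\mS\|_F^2\asymp n$ and
\begin{equation}\label{eq:qmle}
\wh\rho_\mS-\rho=\frac{\mE_1^\top P_\mS\mE_1}{2\sigma^2\|P_\mS\|_F^2}+o_p(n^{-1/2})+O_p(\delta_n/n).
\end{equation}
If $\delta_n=o(\sqrt n)$ and $nv(P_\mS)/(4\|P_\mS\|_F^4)\to\omega^2$, then $\sqrt n(\wh\rho_\mS-\rho)\to_dN(0,\omega^2)$.
\end{theorem}

The proof is in Appendix A.2. Appendix B shows that (A1) holds in the setting of Li et al.\ (2023). Thus case (ii) gives their theorem on the parameter space $\mR$ without (C1), and $\omega^2$ is their variance up to misprints. Case (i) places no restriction on $W_{21}$ or $W_{22}$. Section 3.1 shows that the term $O_p(\delta_n/n)$ cannot be improved. Our main theorem says that the interior estimator has no such term. Define
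\[
J_n(r)=2\|P(r)\|_F^2,\qquad J_n^\circ(r)=2\|P^\circ(r)\|_F^2 .
\]

\begin{theorem}\label{t2}
Assume (A3) and $\kappa>1$.
\begin{itemize}
\item[(a)] We have $(\wh\rho_\mI-\rho)/\SE\to_dN(0,1)$, and $\sqrt n\,\SE=\omega_n+o_p(1)$ for a nonrandom sequence $\omega_n\asymp1$.
\item[(b)] If $\|G_{\mI\mI}-M_{\mI\mI}\|_F^2=o(n)$, then $J_n(\rho)\asymp n$ and
\[
\wh\rho_\mI-\rho=\mE_\mI^\top P(\rho)\mE_\mI\big/\{\sigma^2J_n(\rho)\}+o_p(n^{-1/2}).
\]
\item[(c)] If $\psi(\mS\setminus\mI)=o(n)$, then \eqref{eq:qmle} holds for $\wh\rho_\mI$ without the term $O_p(\delta_n/n)$.
\end{itemize}
\end{theorem}

The assumption $\kappa>1$ excludes only the symmetric two-point law. Part (a) uses none of (C1)--(C3). It holds along every sequence of unsampled networks, so the interval $\wh\rho_\mI\pm z_{0.975}\SE$ is asymptotically valid uniformly over them. Part (c) shows that nothing is lost when the boundary is small. If the degrees are bounded, its hypotheses follow from (A1) and $\Delta_n=o(n)$; see Appendix B. The limit law of Li et al.\ (2023) is then reached with $o(n)$ in place of $o(\sqrt n)$. For nonnegative $\rho$, less than (A3) is needed.

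\begin{theorem}\label{t3}
If $\rho\ge0$ and $J_n^\circ(\rho)\ge cn$, then the conclusion of Theorem \ref{t2}(a) holds for $\wh\rho_+$, with $\omega_n^2\le n/J_n^\circ(\rho)$.
\end{theorem}

Both theorems are proved in Appendix A.3. Both estimators discard the equations of the boundary nodes, which may be most of the sample. The next result, proved in Appendix A.4, shows that no estimator can profit from those equations in the worst case.

Say that the samples have \emph{bounded degrees} if, for a fixed $D$, each sampled node has at most $D$ followees and at most $D$ sampled followers. Call a network of any size \emph{compatible} if it has the given $V$ and $(d_i)_{i\in\mS}$. For $z>0$ and model classes $\Theta_n(h)$, we use the local minimax risk of H\'ajek (1972),
\[
{\rm Risk}(\wh\rho)=\lim_{h\to\infty}\liminf_{n\to\infty}\sup_{\Theta_n(h)}\Pr\big(\sqrt n|\wh\rho-\rho|>z\big).
\]
Let $\Phi$ be the standard normal distribution function.

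\begin{theorem}\label{t4}
Let the samples have bounded degrees, let the errors be independent and normal, and fix $\rho_0$ with $0<|\rho_0|<\bar\rho$.
\begin{itemize}
\item[(a)] Let $\Theta_n(h)$ consist of the models with $|\rho-\rho_0|\le h/\sqrt n$, $|\sigma-1|\le h/\sqrt n$, and a compatible network with $\|G_{11}-M\|_F\le h$. If $J_n(\rho_0)/n\to\iota\ge0$, then every estimator has ${\rm Risk}\ge2\Phi(-z\sqrt\iota)$. Under (A3), $\wh\rho_\mI$ attains this bound.
\item[(b)] Let $\rho_0>0$. Let $\Theta_n(h)$ consist of the models with $|\rho-\rho_0|\le h/\sqrt n$, any compatible network, and error standard deviations that are within $h/\sqrt n$ of 1 on $\mS$ and equal to 1 elsewhere. If $J_n^\circ(\rho_0)/n\to\iota\ge0$, then the smallest risk of any estimator equals $2\Phi(-z\sqrt\iota)$. If $\iota>0$, it is attained by $\wh\rho_+$.
\end{itemize}
The bounds are also attained with $\limsup$ in place of $\liminf$.
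\end{theorem}

If $\iota=0$, the risk is 1 for every $z$. Thus, in (b), $\sqrt n$-consistent estimation is possible if and only if $J_n^\circ(\rho_0)$ is of order $n$, and the minimax variance is $1/J_n^\circ(\rho_0)$. When $J_n(\rho_0)-J_n^\circ(\rho_0)=o(n)$, part (a) and Theorem \ref{t3} give the same conclusion with one common unknown variance. This is the case if, for every fixed $k$, only $o(n)$ nodes lie on directed cycles of length $k$ within $\mS$.

\csubsection{Network Sampling Methods}

Snowball sampling starts from a set $\mS_0$ of $n_0$ seeds. Wave $m+1$ adds all followees of $\mS_m$ to form $\mS_{m+1}$, and the last wave is cut short when $n$ nodes are reached. The sample has $m$ full waves if $\mS_m\subset\mS\subset\mS_{m+1}$.

\begin{proposition}\label{p1}
Consider snowball samples with bounded degrees. With at least three full waves, (A3) holds. With at least two, $J_n^\circ(\rho)\ge cn$ for $\rho\ge0$ and large $n$.
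\end{proposition}

The proof is in Appendix B. There are three full waves as soon as $n>(D+1)^3n_0$. Hence, on every bounded-degree network, Theorem \ref{t2} covers the snowball design with $n_0\ll n$ used by Li et al.\ (2023). By contrast, consider any design with bounded degrees and $|\mC|=o(n)$. Then $J_n\le C|\mC|=o(n)$, so by Theorem \ref{t4}(a) no estimator is uniformly $\sqrt n$-consistent near any $\rho_0\ne0$.

\csection{NETWORK EXAMPLES}

\csubsection{A Tree Network}

Take a complete binary tree with $k$ leaves, and attach a path of $\ell\ge1$ further nodes to each leaf. Direct all links away from the root. These $n=2k-1+k\ell$ nodes form $\mS$. The last node of each path follows its own unsampled node, which follows the predecessor of that last node. This is a snowball sample from the root, with $\sum_iq_i=k$ and $\Delta_n=2k$. Fix $\rho\ne0$.

Since $V$ is nilpotent, $\wh\rho_\mS$ is the projection onto $\mR$ of the least squares estimator
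\[
\rho+\sum_{i\in\mC}\eps_i(G\mE)_i\Big/\sum_{i\in\mC}(G\mE)_i^2 .
\]
Exactly $k$ complete nodes lie on a cycle, and each has $G_{ii}=\rho^2/(1-\rho^3)$. By Lemmas \ref{l1} and \ref{l2} below, the numerator is $\sigma^2k\rho^2/(1-\rho^3)+O_p(\sqrt n)$ and the denominator is $O_p(n)$. If $k/\sqrt n\to\infty$, the error of the QMLE is therefore at least of order $k/n$. If $\ell$ is fixed, the QMLE is inconsistent. The interior estimator is $\sqrt n$-consistent in both cases, by Proposition \ref{p1}.

\csubsection{Samples with Few Waves}

One wave is not enough. Let each seed follow its own single node, which follows only an unsampled node. Then $M(r)_{\mI\mI}=0$, so Theorem \ref{t4}(a) applies with $\iota=0$ at every $\rho_0\ne0$.

For negative $\rho$, two waves are not enough. Take $\rho_0=-1/2$, $\bar\rho>1/2$ and $d=14$. The sample consists of disjoint copies of the following graph. A seed $o$ follows the nodes $1,\dots,d$, and each of these follows its own $d^2=196$ second-wave nodes. Every second-wave node follows one unsampled node and at most one sampled node. Among the followees of $j$,
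\begin{itemize}
\item $4d$ follow $o$;
\item two follow $j'$, for each first-wave node $j'\ne j$;
\item $8(d-1)$ follow a second-wave node that follows $j$;
\item the remaining ten follow no sampled node.
\end{itemize}
The complete nodes of one copy form $T=\{o,1,\dots,d\}$. Eliminating the second wave gives $\{(I-\rho_0V)^{-1}\}_{TT}=(I+\wt V/2)^{-1}$, where
\[
\wt V_{oo}=0,\quad \wt V_{oj}=\frac1d,\quad \wt V_{jo}=-\frac1d,\quad \wt V_{jj'}=-\frac1{2d^2},\quad \wt V_{jj}=\frac{d-1}{2d^2}.
\]
Put $a=1/(2\sqrt d)$. On the plane spanned by the indicator vectors of $\{o\}$ and $\{1,\dots,d\}$, the matrix $I+\wt V/2$ acts as $\big(\begin{smallmatrix}1&a\\-a&1\end{smallmatrix}\big)$ in an orthonormal basis. On the orthogonal complement it is multiplication by $1+a^2$. The symmetric part of its inverse is thus $(1+a^2)^{-1}I$. Hence $J_n(\rho_0)=0$, and Theorem \ref{t4}(a) again applies with $\iota=0$. Both wave counts in Proposition \ref{p1} are therefore the best possible for any estimator.

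\csection{CONCLUDING REMARKS}

The requirement of a small cut belongs to the subnetwork QMLE and not to the estimation problem. Once the sample contains enough complete neighborhoods, the same data give valid $\sqrt n$ inference for every unsampled network.

Some questions remain. First, the results are asymptotic. We have not run simulations, and we have not checked (A3) on the real networks of Li et al.\ (2023). Second, the least favorable networks in Theorem \ref{t4} are directed and have large degrees outside the sample. A smaller variance may be possible if the network is known to be undirected, for example. Third, we have not found the exact minimax constant over all unsampled networks for negative $\rho$, nor for a common variance when the sample has many short cycles. Last, covariates and samples in which all degrees diverge are not covered.

\scsection{REFERENCES}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
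\item Bhansali, R. J., Giraitis, L., and Kokoszka, P. S. (2007), ``Convergence of quadratic forms with nonvanishing diagonal,'' {\it Statistics \& Probability Letters}, 77, 726--734.
\item Chen, X., Chen, Y., and Xiao, P. (2013), ``The impact of sampling and network topology on the estimation of social intercorrelations,'' {\it Journal of Marketing Research}, 50, 95--110.
\item Guttorp, P., and Lockhart, R. A. (1988), ``On the asymptotic distribution of quadratic forms in uniform order statistics,'' {\it Annals of Statistics}, 16, 433--449.
\item H\'ajek, J. (1972), ``Local asymptotic minimax and admissibility in estimation,'' {\it Proceedings of the Sixth Berkeley Symposium}, 1, 175--194.
\item Huang, D., Lan, W., Zhang, H. H., and Wang, H. (2019), ``Least squares estimation of spatial autoregressive models for large-scale social networks,'' {\it Electronic Journal of Statistics}, 13, 1135--1165.
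\item Jin, F., and Lee, L.-F. (2012), ``Approximated likelihood and root estimators for spatial interaction in spatial autoregressive models,'' {\it Regional Science and Urban Economics}, 42, 446--458.
\item Kelejian, H. H., and Prucha, I. R. (2010), ``Spatial models with spatially lagged dependent variables and incomplete data,'' {\it Journal of Geographical Systems}, 12, 241--257.
\item Lee, L.-F. (2004), ``Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models,'' {\it Econometrica}, 72, 1899--1925.
\item Lee, L.-F. (2007), ``GMM and 2SLS estimation of mixed regressive, spatial autoregressive models,'' {\it Journal of Econometrics}, 137, 489--514.
\item Lee, L.-F., Yang, C., and Yu, J. (2023), ``QML and efficient GMM estimation of spatial autoregressive models with dominant (popular) units,'' {\it Journal of Business \& Economic Statistics}, 41, 550--562.
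\item Li, X., Wang, F., Lan, W., and Wang, H. (2023), ``Subnetwork estimation for spatial autoregressive models in large-scale networks,'' arXiv:2306.04093.
\item Lin, X., and Lee, L.-F. (2010), ``GMM estimation of spatial autoregressive models with unknown heteroskedasticity,'' {\it Journal of Econometrics}, 157, 34--52.
\item Ren, Y., Li, Z., Zhu, X., Gao, Y., and Wang, H. (2022), ``Distributed estimation and inference for spatial autoregression model with large scale networks,'' arXiv:2210.16634.
\item Yauck, M. (2022), ``On the estimation of peer effects for sampled networks,'' arXiv:2208.09102.
\item Zhou, J., Tu, Y., Chen, Y., and Wang, H. (2017), ``Estimating spatial autocorrelation with sampled network data,'' {\it Journal of Business \& Economic Statistics}, 35, 130--138.
\end{list}}

\newpage
\scsection{APPENDIX}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

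\scsection{Appendix A: Technical Proofs}

The estimators of Section 2 are scale invariant, so we take $\sigma=1$ in Appendices A.1--A.3.

\scsubsection{Appendix A.1: Some Useful Lemmas}

We use four lemmas, of which the first is known.

\begin{lemma}\label{l1}
(a) For a nonrandom matrix $X$, the form $\mE^\top X\mE$ has mean $\tr X$ and variance at most $C\|X\|_F^2$. If $X$ is symmetric, the variance is $v(X)$. (b) If $X_n$ is symmetric and $\|X_n\|^2/v(X_n)\to0$, then $(\mE^\top X_n\mE-\tr X_n)/v(X_n)^{1/2}\to_dN(0,1)$.
\end{lemma}

Part (a) is the usual moment formula. Part (b) is the central limit theorem for quadratic forms in i.i.d.\ variables with four moments (Guttorp and Lockhart, 1988; Bhansali et al., 2007). Its usual hypothesis $\|X_n\|/\|X_n\|_F\to0$ is equivalent to ours when $\kappa>1$. When $\kappa=1$, the diagonal contributes a constant and is deleted first.

\begin{lemma}\label{l2}
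Let $r\in\mR$ and $\mU\subset\mU'\subset\mS$.
\begin{itemize}
\item[(a)] The matrices $(I-rV)^{-1}$, $(I-rW)^{-1}$, $M(r)$ and $G$ have $\|\cdot\|_\infty\le C$, so any $n$ of their rows have Frobenius norm at most $C\sqrt n$. Each $Y_i$ and $(W\mY)_i$ has fourth moment at most $C$. Also, $\sum_i|M(r)_{ij}|\le\psi_j/\bar\rho$ and $\|M(r)_{\mU\mU}\|^2\le C\max_{j\in\mU}\psi_j$.
\item[(b)] After padding with zeros, $\|\Pi(M_{\mU'\mU'})-\Pi(M_{\mU\mU})\|_F^2\le C\psi(\mU'\setminus\mU)$.
\item[(c)] $\|G_{11}-M\|_F^2\le C\sum_j\psi_jq_j$.
\item[(d)] If each sampled node has at most $D$ sampled followers and $|\mU|=o(n)$, then $\psi(\mU)=o(n)$.
\end{itemize}
\end{lemma}

{\sc Proof of Lemma \ref{l2}.} (a) The matrices $V$ and $W$ are nonnegative with row sums at most 1. Now use the Neumann series, Minkowski's inequality, and $\|X\|^2\le\|X\|_\infty\|X^\top\|_\infty$.

(b) The entries of $M$ are bounded. By (a), those in the rows and columns indexed by $\mU'\setminus\mU$ have absolute sum at most $C\psi(\mU'\setminus\mU)$. The two averages of the diagonal are bounded and differ by at most $C|\mU'\setminus\mU|/|\mU'|$.

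(c) The matrix $(W^k)_{11}-V^k$ is nonnegative. Its row sums are at most $\mathbf 1-V^k\mathbf 1=\sum_{l<k}V^lq$, where $q=(q_i)$. Summing with weights $\bar\rho^{k-1}$ gives $|G_{11}-M|_1\le\sum_j\psi_jq_j/(1-\bar\rho)$. The entries are bounded, so the claim follows.

(d) Apply dominated convergence to $\psi(\mU)/n\le\sum_{k\ge0}\bar\rho^k\min(1,D^k|\mU|/n)$. \qed

\begin{lemma}\label{l3}
For a link $(i,j)$ in $\mS$, define
\[
\phi_{ij}(r,x)=\|\alpha_i(x)\|^2\,\alpha_i(r)^\top\alpha_j(r)-\alpha_i(x)^\top\alpha_j(x)\,\|\alpha_i(r)\|^2 .
\]
If $r,x\in\mR$, $r\ne x$ and $\min(r,x)\le0$, then $\phi_{ij}(r,x)/(x-r)\ge(1-\bar\rho)w_{ij}$.
\end{lemma}

{\sc Proof of Lemma \ref{l3}.} Put $a=\sum_kV_{ik}^2\le1$, $b=\sum_kV_{ik}V_{jk}$ and $s=w_{ij}+w_{ji}$. Since $V_{ik}\le w_{ij}$ for all $k$, we have $0\le b\le w_{ij}\le s$. Expanding gives
\begin{align*}
\phi_{ij}(r,x)&=(1+ax^2)(br^2-sr)-(bx^2-sx)(1+ar^2)\\
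&=(x-r)\{s(1-arx)-(r+x)b\}.
\end{align*}
If $r,x\le0$, the last factor is at least $s(1-\bar\rho^2)$. Otherwise $rx\le0$ and $r+x\le\bar\rho$, so it is at least $s(1-\bar\rho)$. \qed

\begin{lemma}\label{l4}
Let $B=(I-rV)(I-\rho V)^{-1}$, $\tau(r)=\|B\|_F^2/n$ and $f_n(r)=\frac12\ln\tau(r)-n^{-1}\ln\det B$. Then $c\le\tau(r)\le C$ on $\mR$. Under (A1), $f_n(r)\ge c(r-\rho)^2$ on $\mR$.
\end{lemma}

{\sc Proof of Lemma \ref{l4}.} We have $B=I+(\rho-r)M$ and $B^{-1}=I+(r-\rho)M(r)$, and both have Frobenius norm at most $C\sqrt n$. The eigenvalues of $V$ lie in the unit disc, so $\tau\ge(\det B)^{2/n}\ge c$. Write the singular values of $B$ as $\sqrt\tau\,x_l$. Then $\sum_lx_l^2=n$ and
\[
2nf_n(r)=\sum_l(x_l^2-1-2\ln x_l)\ge\sum_l(x_l-1)^2 .
\]
The matrix $R=B^\top-\tau B^{-1}$ has singular values $\sqrt\tau\,|x_l-1|(1+1/x_l)$, and $\sum_lx_l^{-2}=\tau\|B^{-1}\|_F^2\le Cn$. The Cauchy--Schwarz inequality gives
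\begin{equation}\label{eq:nuc}
\|R\|_*\le Cnf_n(r)^{1/2}.
\end{equation}

We next show that $\|R_{TT}\|\ge c|r-\rho|w_{ij}$ for every patch $T=T_{ij}$. If $r,\rho\ge0$, then $M\ge V$ and $M(r)\ge0$ entrywise. Hence
\[
|R_{ji}|=|\rho-r|\{M_{ij}+\tau M(r)_{ji}\}\ge|\rho-r|w_{ij}.
\]
If $\min(r,\rho)\le0$, we use that functions of $V$ commute, so that
\[
(I-rV)R(I-\rho V)^\top=(I-rV)(I-rV)^\top-\tau(I-\rho V)(I-\rho V)^\top .
\]
Eliminating $\tau$ between the entries $(i,j)$ and $(i,i)$ yields
\[
\phi_{ij}(r,\rho)=\|\alpha_i(\rho)\|^2\,\alpha_i(r)^\top R\alpha_j(\rho)-\{\alpha_i(\rho)^\top\alpha_j(\rho)\}\,\alpha_i(r)^\top R\alpha_i(\rho).
\]
These vectors are supported on $T$ and have squared length at most 2. So $|\phi_{ij}(r,\rho)|\le8\|R_{TT}\|$, and Lemma \ref{l3} gives the claim.

The nuclear norm of a matrix is at least the sum of the spectral norms of disjoint diagonal blocks. Therefore $\|R\|_*\ge c|r-\rho|\nu(\mS)$. Combine this with \eqref{eq:nuc} and (A1). \qed

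\scsubsection{Appendix A.2: Proof of Theorem \ref{t1}}

Write $\xi=(I-\rho V)\mY_1=\mE_1+u$, where $u=\rho W_{12}\mY_2=U\mE$ for a nonrandom $U=(U_1,U_2)$.

{\sc Step 1.} We show that in both cases
\begin{gather}
\|M\|=o(\sqrt n),\qquad \|U\|_F^2+\|MU\|_F^2=o(n),\label{eq:small}\\
\xi^\top P_\mS\xi=\mE_1^\top P_\mS\mE_1+o_p(\sqrt n)+O_p(\delta_n).\label{eq:score}
\end{gather}
The difference of the two quadratic forms in \eqref{eq:score} equals
\begin{equation}\label{eq:three}
u^\top M\xi+\mE_1^\top Mu-n^{-1}\tr(M)\,u^\top(\xi+\mE_1)=2\mE_1^\top P_\mS u+u^\top P_\mS u .
\end{equation}

In case (i), Lemma \ref{l2}(a) gives $\|M\|=o(\sqrt n)$, and row $i$ of $U$ has absolute sum at most $Cq_i$. Hence $|U|_1+|MU|_1\le C\sum_j\psi_jq_j=o(n)$. The entries are bounded, so \eqref{eq:small} follows. Since $E(u_i^2)\le Cq_i^2$, the first and third terms on the left of \eqref{eq:three} have mean absolute value $O(\delta_n)$. The second has mean $\tr(MU_1)=O(\delta_n)$ and variance $O(\|MU\|_F^2)=o(n)$. This proves \eqref{eq:score}.

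In case (ii), we use the block decomposition of Li et al.\ (2023). Let $L=\rho W_{12}(I-\rho W_{22})^{-1}$ and $\mathbb D=\rho LW_{21}(I-\rho V)^{-1}$. Solving for $\mY_2$ gives $u=\mathbb D\xi+L\mE_2$, so $U=(I-\mathbb D)^{-1}(\mathbb D,L)$. By (C3.1), $\|\mathbb D\|\le\bar\rho$ and $\|\mathbb D\|_*+\|L\|_F^2\le C\Delta_n$. Therefore $\|U_1\|_*+\|U\|_F^2\le C\Delta_n$. By (C2) and (C3.1), $\|M\|\le C$, which gives \eqref{eq:small}. On the right of \eqref{eq:three}, the first term has mean and variance $O(\Delta_n)$, and the second has mean absolute value $O(\Delta_n)$. This again proves \eqref{eq:score}.

{\sc Step 2.} We have $(I-rV)\mY_1=\xi+(\rho-r)M\xi$. Note that $\|M^\top M\|_F\le\|M\|\|M\|_F=o(n)$. By \eqref{eq:small} and Lemma \ref{l1}(a), the coefficients of the quadratic polynomial $n^{-1}\|(I-rV)\mY_1\|^2$ differ by $o_p(1)$ from those of $\tau(r)$. Since $\tau\ge c$, the function
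\[
n^{-1}\{\mL_\mS(\rho)-\mL_\mS(r)\}-f_n(r)
\]
and its first two derivatives are $o_p(1)$ uniformly on $\mR$. Lemma \ref{l4} then gives $\wh\rho_\mS-\rho=o_p(1)$.

Direct calculation shows that $f_n(\rho)=f_n'(\rho)=0$ and $f_n''(\rho)=2\|P_\mS\|_F^2/n$. So $\|P_\mS\|_F^2\asymp n$ by Lemmas \ref{l2}(a) and \ref{l4}. The third derivative of $f_n$ is uniformly bounded, because $\tau\asymp1$ and the eigenvalues of $V$ lie in the unit disc. Finally, $\mL_\mS'(\rho)=n\,\xi^\top P_\mS\xi/\|\xi\|^2$. The first-order condition and the mean value theorem give
\[
\wh\rho_\mS-\rho=\{1+o_p(1)\}\,\xi^\top P_\mS\xi\big/(2\|P_\mS\|_F^2).
\]
With \eqref{eq:score}, this is \eqref{eq:qmle}. The limit law follows from Lemma \ref{l1}(b) if $\omega>0$, and from Chebyshev's inequality if $\omega=0$. \qed

\scsubsection{Appendix A.3: Proofs of Theorems \ref{t2} and \ref{t3}}

Write $\eps=\mE_\mI$ and $K=\Pi(G_{\mI\mI})$. Then $Z=G_{\mI\cdot}\mE$, $\eta(r)=\eps+(\rho-r)Z$ and $\|K\|_F\le C\sqrt n$. Under (A3), Appendix B shows that $\sum_\mF w_{ij}\ge cn$ for large $n$.

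{\sc Step 1 (Uniform bounds).} Let $X(r)$ be any of $P(r)$, $P^\circ(r)$ and $H(r)$. Then $X(r)=\sum_{l\ge0}r^lX_l$, where each $X_l$ is symmetric, has trace zero, and satisfies $\|X_l\|_F^2+|X_l|_1\le Cn$. For $P$ and $P^\circ$ this follows from $\|V^{l+1}\|_\infty\le1$. For $H$ it holds because the patches are disjoint and each block has a bounded absolute sum.

By Lemmas \ref{l1}(a) and \ref{l2}(a), $E|\eps^\top X_l\eps|\le C\sqrt n$ and $E|\eps^\top X_lZ|+E|Z^\top X_lZ|\le Cn$. Summing over $l$ gives, uniformly in $r\in\mR$,
\begin{equation}\label{eq:unif}
\|X(r)\|_F+|\eps^\top X(r)\eps|=O_p(\sqrt n),\qquad |\eps^\top X(r)Z|+|Z^\top X(r)Z|=O_p(n).
\end{equation}
The same bounds hold for the derivative $X'(r)$. By the definition of $\mI$ and Lemma \ref{l2}(a), $\|X(r)\|\le Cn^{1/4}$. Hence $\|X(r)G_{\mI\cdot}\|_F\le Cn^{3/4}$, and for nonrandom $r$,
\begin{equation}\label{eq:slope}
\eps^\top X(r)Z=\langle X(r),K\rangle+O_p(n^{3/4}).
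\end{equation}
Only the row sums of $G$ enter these bounds. This is why the unsampled network can be arbitrary.

{\sc Step 2 (The pilot).} Let $g(r,x)=\eta(r)^\top H(x)\eta(r)$. Take $(i,j)\in\mF$ and $k\in\{i,j\}$. Node $k$ and all its followees lie in $\mI$, so
\[
\alpha_k(\rho)^\top\eta(r)=\{(I-\rho W)(I-rW)\mY\}_k=\{(I-rW)\mE\}_k=\alpha_k(r)^\top\eps .
\]
Thus $g(r,\rho)$ is a sum over $\mF$ of independent quadratic polynomials in $r$. Their coefficients have bounded variances, and
\begin{equation}\label{eq:mean}
E\,g(r,\rho)=\sum_\mF\phi_{ij}(r,\rho).
\end{equation}
It follows that $g(r,\rho)=\sum_\mF\phi_{ij}(r,\rho)+O_p(\sqrt n)$ uniformly in $r$. By the definition of $\check\rho$ and \eqref{eq:unif}, $|g(\check\rho,\rho)|\le\max_x|g(\rho,x)|=O_p(\sqrt n)$. Lemma \ref{l3} now gives
\begin{equation}\label{eq:check}
|\check\rho-\rho|\,1\{\min(\check\rho,\rho)\le0\}=O_p(n^{-1/2}).
\end{equation}
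If $\lim\rho<0$, this shows that $\wt\rho=\check\rho$ with probability tending to 1, and that $\wt\rho-\rho=O_p(n^{-1/2})$.

Suppose that $\lim\rho\ge0$. Then $G_{ij}\ge w_{ij}-o(1)$ uniformly in $i$ and $j$. The matrix $P^\circ(\bar\rho)$ has entries at least $w_{ij}/2\ge0$, and $|P^\circ(\bar\rho)|_1\le Cn$. Therefore
\begin{equation}\label{eq:pos}
\langle P^\circ(\bar\rho),K\rangle\ge\tfrac12\sum_\mF w_{ij}^2-o(n)\ge cn,
\end{equation}
where the last step is the Cauchy--Schwarz inequality. With $t=\rho-r$, write $\eta(r)^\top P^\circ(\bar\rho)\eta(r)=a_0+2a_1t+a_2t^2$. By \eqref{eq:unif}, \eqref{eq:slope} and \eqref{eq:pos}, $a_0=O_p(\sqrt n)$, $a_2=O_p(n)$, and $a_1\ge cn$ with probability tending to 1. The root at which the derivative in $t$ is positive is
\[
t=-a_0\big/\{a_1+(a_1^2-a_0a_2)^{1/2}\}=O_p(n^{-1/2}).
\]
So $\wt\rho_+-\rho=O_p(n^{-1/2})$. Together with \eqref{eq:check}, this gives $\wt\rho-\rho=O_p(n^{-1/2})$ in this case too.

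{\sc Step 3 (The weights).} Write $Q_k=Q_k(\rho)$. We first show that
\begin{equation}\label{eq:safe}
2\langle Q_2,K\rangle\ge(1-\bar\rho)\sum_\mF w_{ij}\ge cn .
\end{equation}
If $\rho\ge0$, then $Q_2=H(0)$ and the left side is $\sum_\mF(G_{ij}+G_{ji})\ge\sum_\mF w_{ij}$. If $\rho<0$, the left side is $\lim_{r\to\rho}Eg(r,\rho)/(\rho-r)$, and we apply \eqref{eq:mean} and Lemma \ref{l3}.

Put $\Gamma_{kl}=\langle Q_k,Q_l\rangle/n$, $\gamma_k=\langle Q_k,K\rangle/n$, $\theta=(\Gamma+\lambda I)^{-1}\gamma$ and $Q=\theta_1Q_1+\theta_2Q_2$. Then $\theta$ minimizes
\begin{equation}\label{eq:ridge}
\vartheta\mapsto\|K-\vartheta_1Q_1-\vartheta_2Q_2\|_F^2+n\lambda\|\vartheta\|^2 .
\end{equation}
The minimum is $\|K\|_F^2-\beta_n$, where $\beta_n=\langle Q,K\rangle=\|Q\|_F^2+n\lambda\|\theta\|^2$. Comparing with the minimum over $\vartheta_1=0$ and using \eqref{eq:safe}, we get
\[
cn\le\frac{\langle Q_2,K\rangle^2}{\|Q_2\|_F^2+n\lambda}\le\beta_n\le\|K\|_F^2\le Cn .
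\]
As $\beta_n\le\|Q\|_F\|K\|_F$, it follows that
\begin{equation}\label{eq:Q}
\|Q\|_F^2\asymp n,\qquad\|\theta\|\le Cn^{1/10},\qquad\|Q\|\le Cn^{7/20}.
\end{equation}

Since $|\mI|\ge cn$, Step 2 and Lemma \ref{l2}(a) give $\wt\sigma^2=1+O_p(n^{-1/2})$ and $\wh\kappa\to_p\kappa$. By Steps 1 and 2, $\wh\Gamma-\Gamma=O_p(n^{-1/2})$ and $\wh\gamma-\gamma=O_p(n^{-1/4})$. Hence
\[
\wh\theta-\theta=(\wh\Gamma+\lambda I)^{-1}\{\wh\gamma-\gamma-(\wh\Gamma-\Gamma)\theta\}=O_p(n^{-1/20}).
\]

{\sc Step 4 (The Newton step).} Substituting $\wt\eta=\eps+(\rho-\wt\rho)Z$ into \eqref{eq:est} gives the identity
\[
\wh\rho_\mI-\rho=\frac{\eps^\top\wh Q\eps-(\wt\rho-\rho)^2Z^\top\wh QZ}{2\wt\eta^\top\wh QZ}.
\]
By Steps 1--3, $\eps^\top\wh Q\eps=\eps^\top Q\eps+o_p(\sqrt n)$, and the second term of the numerator is $O_p(n^{1/10})$. Moreover, $\wt\eta^\top\wh QZ=n\wt\sigma^2\wh\theta^\top\wh\gamma=\beta_n+o_p(n)$ and $\|\wh Q-Q\|_F=o_p(\sqrt n)$. Therefore
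\begin{equation}\label{eq:lin}
\wh\rho_\mI-\rho=\frac{\eps^\top Q\eps}{2\beta_n}+o_p(n^{-1/2}),\qquad n\SE{}^2=\omega_n^2+o_p(1),\qquad\omega_n^2=\frac{nv(Q)}{4\beta_n^2}.
\end{equation}
We have $v(Q)\ge\min(2,\kappa-1)\|Q\|_F^2$. So \eqref{eq:Q} and Lemma \ref{l1}(b) prove part (a).

For (b), note that $\Pi$ is an orthogonal projection, so $\|K-Q_1\|_F^2=o(n)$. Evaluating \eqref{eq:ridge} at $(1,0)$ gives $\|K-Q\|_F^2=o(n)$. Thus $\|Q-P(\rho)\|_F^2=o(n)$ and $2\beta_n=J_n(\rho)+o(n)$. Now (b) follows from \eqref{eq:lin} and Lemma \ref{l1}(a).

For (c), Lemma \ref{l2}(c) shows that (b) applies. Lemma \ref{l2}(b) gives $\|P(\rho)-P_\mS\|_F^2=o(n)$, and both matrices have trace zero. This proves Theorem \ref{t2}.

{\sc Step 5 (Theorem \ref{t3}).} Step 1 does not use (A3), and $|\mI|\ge cJ_n^\circ(\rho)\ge cn$. For $\rho\ge0$, the off-diagonal entries of both $K$ and $P^\circ(\bar\rho)$ are at least those of $P^\circ(\rho)\ge0$. So $\langle P^\circ(\bar\rho),K\rangle$ and $\langle P^\circ(\rho),K\rangle$ are both at least $J_n^\circ(\rho)/2$. The first bound replaces \eqref{eq:pos} and gives $\wt\rho_+-\rho=O_p(n^{-1/2})$.

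The identity in Step 4, with \eqref{eq:unif} and \eqref{eq:slope}, then yields \eqref{eq:lin} for $\wh\rho_+$, where now $Q=P^\circ(\rho)$ and $\beta_n=\langle Q,K\rangle$. Here $v(Q)=J_n^\circ(\rho)\le2\beta_n\le Cn$ and $\|Q\|\le Cn^{1/4}$. Lemma \ref{l1}(b) completes the proof. \qed

\scsubsection{Appendix A.4: Proof of Theorem \ref{t4}}

The idea is to change the unsampled network together with $\rho$, so that the boundary equations carry no extra information.

{\sc Step 1 (Laws that networks can produce).} Let $F$ be a nonnegative $n\times n$ matrix with row sums at most 1. Let the diagonal matrix $\Sigma$ hold the error standard deviations on $\mS$, and suppose that boundary and unsampled nodes share one standard deviation. For $r\in\mR$, put
\begin{equation}\label{eq:A}
\Omega_r=\diag\{(1+r^2q_j/d_j)^{1/2}\},\qquad \mA=(\Sigma\Omega_r)^{-1}\{I-rV-r^3\diag(q)F\}.
\end{equation}
We claim that, for fixed $n$, the law given by $\mA\mY_1\sim N(0,I)$ is a total variation limit of laws of $\mY_1$ under compatible networks with $\rho=r$.

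For each $j\in\mB$, create $d_jq_j$ new nodes followed by $j$. Let all of them follow the same $p$ further new nodes. Of these $p$ nodes, $\lfloor pF_{jk}\rfloor$ follow only the sampled node $k$, for each $k\in\mS$. Each remaining one follows only its own new partner, which follows only it. Put $F^{(p)}_{jk}=\lfloor pF_{jk}\rfloor/p$. Substitution gives
\[
Y_j=r(V\mY_1)_j+r^3q_j(F^{(p)}\mY_1)_j+\eps_j+\zeta_j .
\]
The $\zeta_j$ are normal and independent of each other and of $\mE_1$, with variance $\Sigma_{jj}^2r^2q_j/d_j+O(1/p)$. Letting $p\to\infty$ proves the claim. The same equation shows that $\{(I-rW)^{-1}\}_{11}=\{I-rV-r^3\diag(q)F^{(p)}\}^{-1}$. Therefore
\begin{equation}\label{eq:fb}
\|G_{11}-M(r)\|_F\le C\sqrt n\,\|F\|_\infty .
\end{equation}

{\sc Step 2 (A least favorable path).} Fix $z'>z$ and integers $k,m\ge1$. The $O(\cdot)$ terms below may depend on them, while $C$ does not. Write $M=M(\rho_0)$, $\Omega=\Omega_{\rho_0}$ and $M^{[k]}=\sum_{l=1}^k\rho_0^{l-1}V^l$.

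In case (a), let $\Lambda$ be the identity times the average of $M_{ii}$ over $\mC$, or zero if $\mC$ is empty. In case (b), let $\Lambda=\diag(M_{ii}1\{i\in\mC\})$. Put
\[
r_t=\rho_0+t,\qquad \Sigma_t=I-t\Lambda,\qquad \mA^0_t=(\Sigma_t\Omega_{r_t})^{-1}(I-r_tV).
\]
Define the $n\times n$ matrix $X$ by
\[
X_{\mC\cdot}=\{(M-\Lambda)\Omega\}_{\mC\cdot},\qquad X_{\mB\mC}=-\{(M^{[k]}\Omega)_{\mC\mB}\}^\top,\qquad X_{\mB\mB}=0 .
\]
The degrees are bounded, so $M^{[k]}$ has bounded row and column sums. Hence $\|X\|_\infty=O(1)$, and $\|X\|=o(\sqrt n)$ by Lemma \ref{l2}(a) and (d). In $X+X^\top$, the $(\mC,\mB)$ block is $\{(M-M^{[k]})\Omega\}_{\mC\mB}$. For the $(\mC,\mC)$ block we use $\Omega_{\mC\mC}=I$ and Lemma \ref{l2}(b) and (d) with $\mI\subset\mC$. In both cases this gives
\begin{equation}\label{eq:info}
\limsup_n\,(2n)^{-1}\|X+X^\top\|_F^2\le\iota_k:=\iota+C\bar\rho^{2k}.
\end{equation}

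Let $\Xi=\partial_t\mA_t^0|_{t=0}+X\mA_0^0$. On the rows in $\mC$, the derivative equals $\Lambda(I-\rho_0V)-V$, and $X\mA_0^0$ equals its negative. So $\Xi$ vanishes on these rows, and $\|\Xi\|_\infty=O(1)$. Put $\delta=2z'/\sqrt n$. For $0\le t\le m\delta$, define
\[
\mA_t=\mA_t^0-\big\{t\,\Xi+m\delta\,{\rm sign}(\rho_0)\,|\Xi|\big\},
\]
where $|\Xi|$ is taken entrywise. The matrix in braces is supported on the rows in $\mB$. Its nonzero entries have the sign of $r_t^3$, and its absolute row sums are $O(n^{-1/2})$. Since $q_j\ge1/D$ on $\mB$ and $\rho_0\ne0$, for large $n$ the matrix $\mA_t$ has the form \eqref{eq:A} with $r=r_t$, $\Sigma=\Sigma_t$ and $\|F\|_\infty=O(n^{-1/2})$.

By Step 1 and \eqref{eq:fb}, there is an $h$ not depending on $n$ such that each law $\mA_t\mY_1\sim N(0,I)$ is a total variation limit of laws in $\Theta_n(h)$ with $\rho=r_t$.

{\sc Step 3 (The lower bound).} For $1\le l\le m$, let $p_l$ be the density of this law at $t=l\delta$. In the norm $\|\cdot\|_\infty$,
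\[
\mA_{t+\delta}-\mA_t=-\delta X\mA_0^0+O(1/n),\qquad \mA_t^{-1}=(\mA_0^0)^{-1}+O(n^{-1/2}).
\]
So $S=\mA_{t+\delta}\mA_t^{-1}$ equals $I-\delta X$ up to $O(n^{-1/2})$ in Frobenius norm. Also, $\delta^2\|X^\top X\|_F\le\delta^2\|X\|\|X\|_F\to0$. Therefore $\|S^\top S-I+\delta(X+X^\top)\|_F\to0$.

Write the eigenvalues of $S^\top S$ as $1-\mu_i$. Then $\max_i|\mu_i|\to0$, and $\limsup\frac12\sum_i\mu_i^2\le4z'^2\iota_k$ by \eqref{eq:info}. Under $p_l$, the variable $\ln(p_{l+1}/p_l)$ has the law of $\frac12\sum_i\{\ln(1-\mu_i)+\mu_i\chi_i\}$, with independent $\chi_1^2$ variables $\chi_i$. Along a subsequence on which $\frac12\sum_i\mu_i^2\to s^2$, it tends in law to $N(-s^2/2,s^2)$. The total variation distance $E_{p_l}(1-p_{l+1}/p_l)_+$ then tends to $2\Phi(s/2)-1$. Thus
\[
\limsup_n\int(p_{l+1}-p_l)_+\le2\Phi(z'\sqrt{\iota_k})-1 .
\]

For any estimator $\wh\rho$, the events $E_l=\{\sqrt n|\wh\rho-r_{l\delta}|\le z\}$ are disjoint. Hence
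\[
\sum_{l=1}^m\int_{E_l}p_l\le\int\max_lp_l\le1+\sum_{l=1}^{m-1}\int(p_{l+1}-p_l)_+ .
\]
Dividing by $m$ gives ${\rm Risk}(\wh\rho)\ge2\Phi(-z'\sqrt{\iota_k})-1/m$. Now let $m,k\to\infty$ and $z'\downarrow z$.

{\sc Step 4 (Attainment).} Fix $h$ and take any sequence of models in $\Theta_n(h)$. By \eqref{eq:unif} and its version for $X'(r)$, the functions $J_n/n$ and $J_n^\circ/n$ are uniformly Lipschitz on $\mR$. In case (a), Theorem \ref{t2}(b) and Lemma \ref{l1}(b) with $\kappa=3$ therefore give $\sqrt n(\wh\rho_\mI-\rho)\to_dN(0,1/\iota)$.

In case (b), there is nothing to prove if $\iota=0$. Let $\iota>0$. Only $n$ standard deviations differ from 1, each by $O(n^{-1/2})$. So the law of $\mE$ is contiguous to $N(0,I)$, and the expansion \eqref{eq:lin} for $\wh\rho_+$ remains valid. The matrix $Q=P^\circ(\rho)$ has zero diagonal. Standardizing the errors thus changes $\eps^\top Q\eps$ by a variable with mean 0 and variance $O(1)$. Hence $\sqrt n(\wh\rho_+-\rho)/\omega_n\to_dN(0,1)$ with $\limsup\omega_n^2\le1/\iota$. This completes the proof. \qed

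\scsection{Appendix B: Technical Condition Verification}

{\sc The family $\mF$.} Deleting one node lowers $\nu$ by at most 1. So (A3) gives $\nu(\mI)\ge c_0n$ for some $c_0>0$ and large $n$. Call a link \emph{good} if $w_{ij}/|T_{ij}|\ge c_0/2$. A good link has $|T_{ij}|\le2/c_0$ and $w_{ij}\ge c_0$. In a family attaining $\nu(\mI)$, the other links weigh at most $c_0n/2$ in total, so at least $c_0n/2$ of its links are good. The scan treats good links first. Each of these disjoint patches therefore meets the patch of a good link in $\mF$. Hence $\mF$ has at least $c_0^2n/4$ good links, and $\sum_\mF w_{ij}\ge c_0^3n/4$.

{\sc A packing argument.} Suppose that each sampled node has a bounded number of sampled followers. Suppose also that at least $cn$ links $(i,j)$ satisfy $d_i\le D$, $|\mN_j|\le D$ and $T_{ij}\subset\mU$. Each of their patches has at most $2D+1$ nodes, and each node lies in a bounded number of them. A fixed fraction of them can therefore be chosen disjoint. Their weights are at least $1/D$, so $\nu(\mU)\ge c'n$ for some $c'>0$.

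{\sc Condition (A1) in the setting of Li et al.\ (2023).} Their variance formula presupposes a nonzero limiting Hessian, that is, $\|P_\mS\|_F^2\ge cn$. Then $\|V\|_F^2\ge c_{\min}\|M\|_F^2\ge cn$. Let $C_0$ be the bound in (C2). Links with $d_i>D$ contribute at most $n/D$ to $\|V\|_F^2$. At most $C_0n/D$ nodes have $|\mN_j|>D$, so the links into them contribute at most $C_0^2n/D$. For a large fixed $D$, at least $cn/2$ links remain. The packing argument gives (A1).

{\sc The hypotheses of Theorem \ref{t2}(c).} With bounded degrees, $|\mB|\le D^2\Delta_n$. If (A1) holds and $\Delta_n=o(n)$, then $\nu(\mC)\ge\nu(\mS)-|\mB|\ge cn$. Also $|\mS\setminus\mI|=o(n)$, so $\psi(\mS\setminus\mI)=o(n)$ by Lemma \ref{l2}(d).

{\sc Proof of Proposition \ref{p1}.} With $m$ full waves, $\mS_{m-1}\subset\mC$, and each wave multiplies the size of the sample by at most $D+1$. If $m\ge3$, then $|\mS_{m-3}|\ge n/(D+1)^4$. Every link from $\mS_{m-3}$ has its patch in $\mS_{m-1}$, so the packing argument gives (A3).

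If $m\ge2$, then at least $|\mS_{m-2}|\ge n/(D+1)^3$ links join two complete nodes. All but $O(\sqrt n)$ of them lie within $\mI$. For $\rho\ge0$, each of these gives an entry $P^\circ(\rho)_{ij}\ge1/(2D)$. Hence $J_n^\circ(\rho)\ge cn$. \qed

\end{document}
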